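# The dimension of counting features for classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many conjunctive feature queries a linear classifier needs when each query returns its number of matches instead of a truth value. Call a database *linked* if some join connects all of its entities and gives no two of them proportional neighborhoods. We prove a dichotomy for such databases. Either every separable labeling is the sign of the difference of just *two* counts, or the entities can be arranged in a nontrivial grid on which every count has rank at most one. In particular, two features suffice whenever the number of entities is prime. For every linked database, we characterize the minimum dimension up to an additive error of one, and we compute this estimate in polynomial space. The error is unavoidable, because it is undecidable whether one feature suffices. The upper bounds follow from a description of all limits of ratios of counting features, which also holds under a bound on generalized hypertree width.

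*Keywords:* Classification, Conjunctive queries, Homomorphism counts, Separability, Sign-rank

## 1. Introduction

*Context.* In the framework of Kimelfeld and Ré [12], the entities of a database carry positive and negative labels. One looks for a sequence of feature queries, called a *statistic*, on which a linear classifier reproduces these labels. Barceló, Baumgartner, Dalmau and Kimelfeld [3] regularize this task in several ways, one of which is to bound the number of features, or *dimension*. They show that one first-order feature is always as good as many. Conjunctive queries (CQs), in contrast, need unbounded dimension, and deciding whether a fixed number of them suffices is coNEXPTIME-complete.

All features in [3] are Boolean, although its authors note that features used in practice often aggregate over joins. The simplest aggregate is the number of matches of a CQ. Such counts are also standard features in learning over graphs and databases [4,8,16].

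*The problem.* What is the minimum dimension of a separating statistic when the features count?

Earlier work on using few counts concerns other questions. Lovász's theorem [14] determines which entities counts can distinguish. Query algorithms [7,9] use few counts, but may apply an arbitrary function to them. A linear classifier cannot decode a large number, so those results do not bound our dimension. The closest work is that of Barceló, Lanzinger and Romero [5], who show that fitting one CQ to *prescribed* counts is coNEXPTIME-complete in unary and coN2EXPTIME-complete in binary. In our problem there are several queries, and only the signs of a linear combination are prescribed. To our knowledge, this dimension has not been studied.

*Our proposal.* With $N$ entities, linear algebra gives a bound of $N-1$ features, and this is tight when the entities are unrelated. In a database, however, they usually share neighbors, as customers share products. We exploit this. A database is *linked* if, for instance, the customers have pairwise different sets of products and the co-purchase graph is connected. All other relations may be arbitrary. Definition 3.3 gives the general condition.

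*Our results on dimension.* For linked databases we prove the following.

- Either every separable labeling has the form $\operatorname{sign}(\#q_+-\#q_-)$ for two CQs $q_+,q_-$, or the entities form a nontrivial grid on which every count has rank at most one (Theorem 5.1). The first alternative holds if $N$ is prime, or if some prime divides the count of some query at exactly one entity.
- The minimum dimension equals a form of tensor sign-rank, or is one less. That rank is computable in polynomial space (Theorem 6.1).
- The minimum dimension itself is not computable, even for three entities (Theorem 7.1).

On linked databases that are not grids, counting CQs therefore fall strictly between the two behaviors found in [3]: their dimension is bounded, but it does not collapse to one.

*Further results.* The first two items rest on a structure theorem (Theorem 4.1). It says that the entity set is a Cartesian product, and that scaled ratios of counts are dense in the positive rank-one tensors with certain symmetries. When a single relation links the database, this theorem and the two-feature result also hold for CQs of generalized hypertree width at most $k$, for each $k\ge2$.

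The proof borrows several tools. Parallel and series composition of gadgets comes from counting complexity, in particular Dyer and Greenhill [10]. The counters of Section 4.3 are the jump counters that Krühner and Larsson [13] use to classify affine processes on compact state spaces of dimension at most two. Our rates may be negative, so we reprove what we need, and their symmetry lets us classify in every dimension. Zero counts are handled by an argument of Geiger, Meek and Sturmfels [11]. The outcome resembles the fact that homogeneous projective toric varieties are products of projective spaces (see [2]), which we do not use.

*Organization of the paper.* Sections 2 and 3 set up the problem. Section 4 proves the structure theorem. Sections 5, 6 and 7 prove the three results listed above, and Section 8 concludes.

## 2. Preliminaries

*Databases and queries.* A database $D$ is a finite set of facts over a schema with a distinguished unary symbol $\eta$. Its entities form the set $E=\eta(D)$, and we assume $N=|E|\ge2$. A *feature query* $q(x)$ is a finite set of atoms without constants that contains $\eta(x)$. We call $x$ its *root*, and write $\mathbf{CQ}$ for the class of all feature queries.

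For $e\in E$, let $\#q(e)$ be the number of homomorphisms from $q$ to $D$ that send $x$ to $e$. We view $\#q$ as a vector in $\mathbb R^E$. Products, ratios, logarithms and signs of vectors are taken entrywise. The query $\eta(x)$ gives the all-ones vector $\mathbf 1$. *Gluing* two otherwise disjoint queries at their roots multiplies their vectors.

*Width.* A query belongs to $\mathbf{GHW}^\circ(k)$ if its atoms have a tree decomposition in which every bag is covered by at most $k$ atoms. We treat the root like any other variable, so this class is contained in the class $\mathbf{GHW}(k)$ of [3]. It is closed under gluing, and under adding an atom $\eta(x')$ with $x'$ fresh.

*Classical facts.* We use the following, along with the Perron–Frobenius theorem.

- **(F1)** A finite sum $\sum_i c_i\exp(\gamma_it)$ with real $c_i,\gamma_i$ that has infinitely many real zeros is identically zero.
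- **(F2)** (Kronecker) A vector $v$ lies in the closure of an additive subgroup $\Gamma\subseteq\mathbb R^E$ iff $\langle\alpha,v\rangle\in\mathbb Z$ for every $\alpha$ with $\langle\alpha,\Gamma\rangle\subseteq\mathbb Z$.
- **(F3)** (Dedekind) Distinct homomorphisms from a monoid to $(\mathbb R_{>0},\cdot)$ are linearly independent.
- **(F4)** (Lovász [14]) Two entities have the same count under every query in $\mathbf{CQ}$ iff an automorphism of the database maps one to the other.

## 3. Separability with counting features

*The framework.* A training database is a pair $(D,\lambda)$ with $\lambda:E\to\{1,-1\}$.

**Definition 3.1.** For a class $\mathcal L$ of feature queries, $\dim_{\mathcal L}(D,\lambda)$ is the least $n\ge1$ for which there are $q_1,\dots,q_n\in\mathcal L$ and reals $w_0,\dots,w_n$ with
$$\lambda(e)=1\iff\sum_{i=1}^n w_i\,\#q_i(e)\ge w_0\qquad(e\in E).$$
If such an $n$ exists, $(D,\lambda)$ is *$\#\mathcal L$-separable*.

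By lowering $w_0$ slightly, we may always assume that equality holds at no entity. Call two entities *indistinguishable* if every query in $\mathcal L$ has the same count on both.

**Proposition 3.2.** *Let $\mathcal L$ be $\mathbf{CQ}$ or $\mathbf{GHW}^\circ(k)$. Then $(D,\lambda)$ is $\#\mathcal L$-separable iff indistinguishable entities have equal labels. In that case $\dim_{\mathcal L}(D,\lambda)\le N-1$.*

**Proof.** The counts span a subalgebra of $\mathbb R^E$ that contains $\mathbf 1$. This subalgebra therefore consists of all vectors that agree on indistinguishable entities. Choose a basis of counts that includes $\mathbf 1$. □

*Linked databases.* Let $\beta(x,z)$ be a CQ with two distinguished variables and $|\beta|$ atoms. For an entity $e$ and an element $c$ of $D$, let $B(e,c)$ be the number of homomorphisms from $\beta$ to $D$ with $x\mapsto e$ and $z\mapsto c$.

**Definition 3.3.** The query $\beta$ is a *link* for $D$ if the following hold.

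- **(L1)** No row of $B$ is a scalar multiple of another row.
- **(L2)** The graph on $E$ that joins two entities when their rows have intersecting supports is connected.

A database is *linked* if it has a link. The pair $(D,\mathcal L)$ is *linked* if $D$ has a link $\beta$ and one of the following holds:

- $\mathcal L=\mathbf{CQ}$;
- $\mathcal L=\mathbf{GHW}^\circ(k)$ with $k\ge2|\beta|$;
- $\mathcal L=\mathbf{GHW}^\circ(1)$, $|\beta|=1$, and the rows of $B$ are linearly independent.

**Example 3.1.** Let $H_N$ have entities $e_1,\dots,e_N$, facts $R(e_i,c_j)$ for $j\le i$, and unary facts $\kappa_j(c_j)$. The atom $R(x,z)$ is a link. Give the entities alternating labels, starting with $1$.

Changing only the image of the root shows that $\#q(e_i)\le\#q(e_{i+1})$ for every $q$. A Boolean feature thus changes value at most once along $e_1,\dots,e_N$, and $N-1$ Boolean features are needed. Corollary 5.2 will show that two counting features suffice for every $N$.

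For $N=3$, let
$$q_+=\eta(x)\wedge R(x,z)\wedge R(x,z')\wedge R(u,v)\wedge R(u,v')\wedge R(u',v),$$
and obtain $q_-$ by gluing three copies of $\eta(x)\wedge R(x,z)\wedge R(u,z)$. Then $\#q_+=(31,124,279)$ and $\#q_-=(27,125,216)$, and their difference alternates in sign. □

Neither condition of Definition 3.3 can be dropped from our results.

**Example 3.2.** Again label $e_1,\dots,e_N$ alternately.

First let $R$ join $e_i$ to $i$ private elements. Then $R(x,z)$ satisfies (L1), and every count has the form $\#q(e_i)=a\,i^b$ with $a,b\in\mathbb N$. By Descartes' rule of signs, the dimension is $N-1$.

Next let $R$ join all entities to one common element, and add the facts $\kappa_j(e_i)$ for $j\le i$. Then $R(x,z)$ satisfies (L2), and every count is a multiple of the indicator of a final segment of $e_1,\dots,e_N$. The dimension is again $N-1$. □

## 4. The structure of counting features

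Fix a linked pair $(D,\mathcal L)$. Let $\mathcal F=\{\#q:q\in\mathcal L\}$, and let $\mathcal F_+$ consist of the members of $\mathcal F$ with no zero entry.

**Theorem 4.1.** *There are integers $m_0\ge1$, $r\ge0$ and $d_1,\dots,d_r\ge1$, disjoint finite sets $Y_i$ with $|Y_i|\ge2$, surjections $\pi_i:Z_i\to Y_i$, and an identification*
$$E=\{1,\dots,m_0\}\times Z_1^{d_1}\times\dots\times Z_r^{d_r}$$
*with the following property. Let $\mathcal T$ be the set of all vectors*
$$g\big(j_0,(z_{ij})\big)=t\prod_{i=1}^r\prod_{j=1}^{d_i}t_{\pi_i(z_{ij})},\tag{1}$$
*where $t$ and the $t_y$, for $y\in\bigcup_iY_i$, are positive reals. Then:*

1. *The vectors $t\,h/h'$, with $t>0$ and $h,h'\in\mathcal F_+$, form a dense subset of $\mathcal T$.*
2. *Every member of $\mathcal F$ lies in the closure of $\mathcal T$ in $\mathbb R^E$.*
3. *A positive vector $g$ lies in $\mathcal T$ iff it satisfies every equation $g(e)g(f)=g(e')g(f')$ that all members of $\mathcal F$ satisfy.*

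The idea is as follows. The link gives a positive definite matrix $M$ that maps counts to counts. Queries can apply only integer powers of $M$, but (F1) lets us pass to real powers and differentiate at zero. This forces $\log M$ to act like a system of tokens that move independently on a graph. The tokens become the coordinates $z_{ij}$.

### 4.1. Moving the root

**Lemma 4.2.** *There is a symmetric positive definite matrix $M\in\mathbb N^{E\times E}$ with $M\mathcal F\subseteq\mathcal F$, such that all entries of $M^t$ are positive for every integer $t\ge N$.*

**Proof.** Let $G=BB^{\mathsf T}$. By (L1) and Cauchy–Schwarz, $G(e,e)>0$ and $G(e,f)^2<G(e,e)G(f,f)$ for $e\ne f$. Put $M(e,f)=G(e,f)^s$. After symmetric scaling to unit diagonal, $M$ tends to the identity as $s\to\infty$. Fix $s\ge1$ for which $M$ is positive definite. The positivity of $M^t$ follows from (L2) and the positive diagonal.

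Given $q\in\mathcal L$, the vector $M\,\#q$ is the count of
$$\eta(x)\wedge q(x')\wedge\bigwedge_{j=1}^s\big(\beta(x,z_j)\wedge\beta(x',z_j)\big),$$
where all variables not displayed are fresh in each conjunct.

To bound the width, take the bag $\{x,x'\}$, which is covered by $\eta(x)$ and $\eta(x')$. For each $j$, attach a bag with the variables of the two copies of $\beta$ that contain $z_j$. Also attach a decomposition of $q(x')$ at a bag containing $x'$. Each new bag is covered by at most $2|\beta|$ atoms.

If $|\beta|=1$ and the rows of $B$ are independent, take $s=1$. The construction then preserves width one. □

Since $M$ has a positive diagonal, it also maps $\mathcal F_+$ into itself. Let $Q$ be the real symmetric matrix with $\exp Q=M$, and write $M^t=\exp(tQ)$ for real $t$.

### 4.2. Rates

Consider the additive group
$$\Gamma=\{\log h-\log h'+c\mathbf 1:\ h,h'\in\mathcal F_+,\ c\in\mathbb R\},$$
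and let $V\subseteq\mathbb R^E$ be its linear span. Evaluation at an entity $e$ is a point $p_e$ of the dual space $V^*$. The finite set $P=\{p_e:e\in E\}$ spans $V^*$. We regard each $\theta\in V$ as a linear function on $V^*$, so that $\theta(p_e)=\theta(e)$.

For $\delta\in V^*$, define the *rate* $\rho_\delta\in\mathbb R^E$ by
$$\rho_\delta(e)=\sum_{f:\ p_f=p_e+\delta}Q(e,f).$$
It is zero unless $\delta$ belongs to the finite set $P-P$.

**Lemma 4.3.** *Every real multiple of every $\rho_\delta$ lies in the closure $\overline\Gamma$. In particular, $\rho_\delta\in V$.*

**Proof.** Let $\alpha$ satisfy $\langle\alpha,\Gamma\rangle\subseteq\mathbb Z$. By (F2), it suffices to prove $\langle\alpha,\rho_\delta\rangle=0$. Since $\mathbb R\mathbf 1\subseteq\Gamma$, we have $\sum_e\alpha_e=0$.

Fix $h\in\mathcal F_+$ and put $u(t)=M^th$. Let $\mu$ be the largest eigenvalue of $M$. By Perron–Frobenius, $\mu^{-t}u(t)$ converges to a positive vector as $t\to\infty$. Hence
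$$\varphi(t)=\sum_e\alpha_e\log u_e(t)$$
is defined for all large real $t$, and it converges because $\sum_e\alpha_e=0$.

For $t\in\mathbb N$ we have $u(t)\in\mathcal F_+$, so $\varphi(t)\in\mathbb Z$. Thus $\varphi$ is constant on all large integers, and by Rolle's theorem $\varphi'$ has infinitely many zeros. So does the exponential sum
$$\sum_e\alpha_e\,u_e'(t)\prod_{f\ne e}u_f(t).$$
By (F1), this sum vanishes identically. Evaluating it at $t=0$ and dividing by $\prod_fh(f)$ gives
$$0=\sum_{e,f}\alpha_e\,Q(e,f)\frac{h(f)}{h(e)}=\sum_{\delta\in P-P}\langle\alpha,\rho_\delta\rangle\,\chi_\delta(h),$$
where $\chi_\delta(h)=\exp\big((\log h)(\delta)\big)$.

This holds for all $h$ in the multiplicative monoid $\mathcal F_+$, and each $\chi_\delta$ is a homomorphism on that monoid. These homomorphisms are distinct, because $\mathbf 1$ vanishes on $P-P$, and $\mathbf 1$ and the vectors $\log h$ span $V$. By (F3), all the coefficients $\langle\alpha,\rho_\delta\rangle$ are zero. □

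### 4.3. Tokens

By Lemma 4.3, the rates are linear functions on $V^*$. Let $m(p)$ be the number of entities $e$ with $p_e=p$. If $p\in P$ and $\rho_\delta(p)\ne0$, then $p+\delta\in P$. The symmetry of $Q$ then gives
$$m(p)\,\rho_\delta(p)=m(p+\delta)\,\rho_{-\delta}(p+\delta).\tag{2}$$

Call $\delta\ne0$ a *jump* if $\rho_\delta\ne0$. By (2), the opposite of a jump is a jump. A *move* goes from $p\in P$ to $p+\delta$, where $\delta$ is a jump with $\rho_\delta(p)\neq0$.

**Claim 1.** *Every point of $P$ can be reached from every other by moves.*

**Proof.** Let $P'\subseteq P$ be nonempty and closed under moves. View any function $\theta$ on $P$ as a vector in $\mathbb R^E$. Then
$$(Q\theta)(e)=\sum_{p\in P}\rho_{p-p_e}(p_e)\,\theta(p).$$
So $Q$, and hence $M$, preserves the space of functions on $P$ that vanish on $P'$. If $P'\ne P$, then $M^N$ sends the indicator of $P\setminus P'$ to a positive vector, a contradiction. □

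Let $\delta$ be a jump. Start at any $p\in P$ and move by $\delta$ for as long as possible. Since $P$ is finite, we stop at a zero of $\rho_\delta$. As $\rho_\delta$ is nonzero at some point of $P$, linearity gives $\rho_\delta(\delta)\ne0$.

We can therefore write $\rho_\delta=c_\delta y_\delta$, with $c_\delta\ne0$ and $y_\delta(\delta)=-1$. We call $y_\delta$ a *counter*, because $y_\delta(p)$ is the number of moves just made. On $P$, it takes only nonnegative integer values, and these include $0$ and $1$. Let $Y\subseteq V$ be the set of distinct counters.

**Claim 2.** *A move by $\delta$ decreases $y_\delta$ by one, increases $y_{-\delta}$ by one, and leaves every other counter unchanged.*

**Proof.** Let $y=y_{\delta'}$ be any counter. The linear map $p\mapsto p+y(p)\delta'$ sends $V^*$ onto $\ker y$, and it sends $P$ into $P$. Hence $P\cap\ker y$ spans $\ker y$.

Suppose $y(\delta)<0$. For $p\in P\cap\ker y$ we have $y(p+\delta)<0$, so $p+\delta\notin P$, and therefore $y_\delta(p)=0$. Thus $y_\delta$ vanishes on $\ker y$ and is a multiple of $y$. Both are nonnegative on $P$ with least positive value $1$, so $y=y_\delta$.

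The same argument for $-\delta$ shows that $y(\delta)>0$ implies $y=y_{-\delta}$. □

Form a directed multigraph on $Y$, with an arc from $y_\delta$ to $y_{-\delta}$ for each jump $\delta$. Every arc has a reverse arc. Represent $p\in P$ by placing $y(p)$ tokens on each vertex $y$. By Claim 2, a move carries one token along an arc. It is available exactly when the tail of that arc holds a token.

**Claim 3.** *Let $\theta$ map $P$ to a torsion-free abelian group. Suppose that, for each jump $\delta$, the increment $\theta(p+\delta)-\theta(p)$ is the same for all moves by $\delta$. Then there are group elements $b$ and $b_y$ with*
$$\theta(p)=b+\sum_{y\in Y}y(p)\,b_y\qquad(p\in P).$$

**Proof.** Take a closed walk in the multigraph. Some $p\in P$ has a token on its first vertex, and we can carry that token around the walk any number of times. Each round changes $\theta$ by the same amount. Since $P$ is finite and the group is torsion-free, this amount is zero.

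Hence there are elements $b_y$ such that the increment on each arc from $y$ to $y'$ is $b_{y'}-b_y$. The function $\theta(p)-\sum_yy(p)b_y$ is invariant under moves, so it is constant by Claim 1. □

Let $Y_1,\dots,Y_r$ be the connected components of the multigraph. Each has at least two vertices, since $y_\delta\ne y_{-\delta}$. By Claim 1, the number $d_i$ of tokens on $Y_i$ is the same at all points of $P$. It is at least $1$, since every counter takes the value $1$.

**Lemma 4.4.** *The space $V$ is spanned by $Y\cup\{\mathbf 1\}$, and $\overline\Gamma=V$. The map $p\mapsto(y(p))_{y\in Y}$ is a bijection from $P$ onto the set of placements with $d_i$ tokens on each $Y_i$.*

**Proof.** Every $\theta\in V$ has the constant increment $\theta(\delta)$ along a jump $\delta$. So Claim 3 shows that $Y\cup\{\mathbf 1\}$ spans $V$. By Lemma 4.3, the group $\overline\Gamma\subseteq V$ contains all real multiples of these vectors, and hence equals $V$.

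The spanning property also shows that a point of $P$ is determined by its placement. Every placement with the given totals occurs, because tokens can be carried one at a time within their components. □

### 4.4. Proof of Theorem 4.1

*The product decomposition.* Define $\theta(p)=m(p)\prod_{y}y(p)!$. For a move by $\delta$, Claim 2 and (2) give
$$\frac{\theta(p+\delta)}{\theta(p)}=\frac{m(p+\delta)\,y_{-\delta}(p+\delta)}{m(p)\,y_\delta(p)}=\frac{c_\delta}{c_{-\delta}}.$$
Apply Claim 3 in the group $(\mathbb Q_{>0},\cdot)$. We obtain positive rationals $m_0$ and $a_y$ with
$$m(p)=m_0\prod_{i=1}^r\Big(d_i!\prod_{y\in Y_i}\frac{a_y^{\,y(p)}}{y(p)!}\Big).\tag{3}$$
Rescaling the $a_y$ within a component only changes $m_0$. We may thus assume that, within each $Y_i$, they are integers with greatest common divisor $1$.

Choose one vertex $y_i$ in each $Y_i$, and put all $d_i$ tokens on it. Then (3) shows that $m_0\prod_ia_{y_i}^{d_i}$ is an integer. As the choices vary, the products $\prod_ia_{y_i}^{d_i}$ have no common prime factor. So $m_0$ is an integer.

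Choose $\pi_i:Z_i\to Y_i$ with $|\pi_i^{-1}(y)|=a_y$. The right side of (3) counts the elements of $\{1,\dots,m_0\}\times\prod_iZ_i^{d_i}$ in which, for every $y$, exactly $y(p)$ coordinates are mapped to $y$. For each $p$, identify these elements with the $m(p)$ entities satisfying $p_e=p$. By Lemma 4.4, this identifies $E$ with the whole product, and $\mathcal T=\exp V$.

*Item (1).* Apply $\exp$ to the equality $\overline\Gamma=V$.

*Item (2).* The zero vector is a limit of positive constants, so let $h\in\mathcal F$ have nonempty support $X$. For an integer vector $a\in V^\perp$, write $a=a^+-a^-$ with nonnegative parts of disjoint support. Every $g\in\mathcal T$ satisfies
$$\prod_eg(e)^{a^+_e}=\prod_eg(e)^{a^-_e}.\tag{4}$$
For all integers $t\ge N$ we have $M^th\in\mathcal F_+\subseteq\mathcal T$. By (F1), the vector $M^th$ then satisfies (4) for all real $t$. In particular $h$ does, with the convention $0^0=1$.

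By Lemma 4.4, $V$ is spanned by integer vectors. Hence the members of $V^\perp$ supported in $X$ are also spanned by integer vectors, and by (4) they are orthogonal to $\log(h|_X)$. So some $\theta_0\in V$ agrees with $\log h$ on $X$.

We claim that some $\theta_1\in V$ is zero on $X$ and negative outside $X$. Otherwise, Gordan's theorem of the alternative gives an $a\in V^\perp$ whose restriction to $E\setminus X$ is nonnegative and nonzero. Since $V$ is rational, we may take $a$ integral. For $g=h$, the left side of (4) is then zero and the right side is positive, a contradiction.

Thus $h=\lim_{t\to\infty}\exp(\theta_0+t\theta_1)$ lies in the closure of $\mathcal T$.

*Item (3).* By items (1) and (2), an equation $g(e)g(f)=g(e')g(f')$ holds on $\mathcal F$ iff it holds on $\mathcal T$. The latter means that $p_e+p_f=p_{e'}+p_{f'}$.

Suppose that a positive $g$ satisfies all these equations. Taking $f=f'$ shows that $\log g$ is a function on $P$. The identities $(p+\delta)+p'=p+(p'+\delta)$ show that it has constant increments. By Claim 3, $\log g\in V$. □

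## 5. Two features

Fix a decomposition as in Theorem 4.1, and put $d=d_1+\dots+d_r$. A *grid* for $(D,\mathcal L)$ is an arrangement of $E$ as the cells of a matrix with at least two rows and two columns, in which $\#q$ has rank at most one for every $q\in\mathcal L$.

**Theorem 5.1.** *The following are equivalent for a linked pair $(D,\mathcal L)$.*

1. *$d\le1$.*
2. *For every $\#\mathcal L$-separable labeling $\lambda$ there are $q_+,q_-\in\mathcal L$ with $\lambda=\operatorname{sign}(\#q_+-\#q_-)$.*

*If these conditions fail, then $(D,\mathcal L)$ has a grid.*

**Proof.** Suppose $d\le1$. Then $\mathcal T$ consists of all positive vectors that are constant on the blocks of some partition of $E$. By Theorem 4.1(2), all counts are constant on these blocks, and hence so is any separable $\lambda$. Thus $\exp\lambda\in\mathcal T$.

By Theorem 4.1(1), there are $h,h'\in\mathcal F_+$ and $t>0$ with
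$$\lambda=\operatorname{sign}(\log t+\log h-\log h').$$
This remains true when $t$ is replaced by a nearby number $N^{(a-a')/b}$, with $a,a',b$ positive integers. Then
$$\lambda=\operatorname{sign}\big(N^ah^b-N^{a'}(h')^b\big).$$
Both terms are counts of queries in $\mathcal L$. Gluing gives the powers, and each additional atom $\eta(x')$ with a fresh variable contributes a factor $N$.

Now suppose $d\ge2$. Use one coordinate $z_{ij}$ as the row index and all remaining coordinates as the column index. Every vector of the form (1) has rank one, and limits of such vectors have rank at most one. This gives a grid.

To refute condition 2, choose two of the coordinates $z_{ij}$. In each, choose two values with different images under the corresponding map $\pi_i$. Fixing the other coordinates gives entities $e_{00},e_{01},e_{10},e_{11}$ with
$$h(e_{00})h(e_{11})=h(e_{01})h(e_{10})\qquad(h\in\mathcal F).$$
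The members of $\mathcal T$, and hence the counts, distinguish each of $e_{00},e_{11}$ from each of $e_{01},e_{10}$. By Proposition 3.2, some separable labeling is positive on the first pair and negative on the second. If it equaled $\operatorname{sign}(h-h')$ with $h,h'\in\mathcal F$, we would have
$$h(e_{00})h(e_{11})>h'(e_{00})h'(e_{11})=h'(e_{01})h'(e_{10})>h(e_{01})h(e_{10}),$$
a contradiction. □

Grids are often easy to exclude.

**Corollary 5.2.** *Let $(D,\mathcal L)$ be linked. Suppose that $N$ is prime, or that for some $q\in\mathcal L$ some prime divides $\#q(e)$ for exactly one entity $e$. Then every $\#\mathcal L$-separable labeling is the sign of the difference of two counts from $\mathcal L$.*

**Proof.** A grid has a composite number of cells. Also, each cell $e$ of a grid satisfies an equation $\#q(e)\#q(f)=\#q(e')\#q(f')$ with $e',f'\ne e$. A prime that divides $\#q(e)$ therefore divides the count at a second entity. □

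In Example 3.1, the query $\eta(x)\wedge R(x,z)$ has counts $1,\dots,N$. By Bertrand's postulate, some prime divides exactly one of them. These counts also distinguish all entities. Hence all $2^N$ labelings of $H_N$ are obtained by comparing two counts, even of queries of width one, although every count is nondecreasing along $e_1,\dots,e_N$.

## 6. Approximating the dimension

We now allow grids. For a linked pair $(D,\mathcal L)$, let $\operatorname{rk}_{\mathcal L}(D,\lambda)$ be the least $n$ such that
$$\lambda=\operatorname{sign}\sum_{i=1}^nw_ig_i\quad\text{for some }g_i\in\mathcal T\text{ and }w_i\in\mathbb R.\tag{5}$$
This is a tensor sign-rank in which the rank-one terms must have the form (1).

**Theorem 6.1.** *If $(D,\mathcal L)$ is linked and $(D,\lambda)$ is $\#\mathcal L$-separable, then*
$$\operatorname{rk}_{\mathcal L}(D,\lambda)-1\ \le\ \dim_{\mathcal L}(D,\lambda)\ \le\ \operatorname{rk}_{\mathcal L}(D,\lambda).$$
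*For $\mathcal L=\mathbf{CQ}$, the rank is computable in polynomial space on such inputs. Moreover, there is an algorithm that outputs a separating statistic with at most one feature more than the minimum.*

**Proof.** Take a classifier with $n$ features for which all inequalities are strict. By Theorem 4.1(2), we can replace each count by a nearby member of $\mathcal T$ without changing any sign. The threshold contributes the term $-w_0\mathbf 1$, and $\mathbf 1\in\mathcal T$. This gives (5) with $n+1$ terms.

Conversely, suppose (5) holds. By Theorem 4.1(1), we may replace each $g_i$ by a nearby vector $t_ih_i/h_i'$. Multiplying by the positive vector $\prod_jh'_j$ gives
$$\lambda=\operatorname{sign}\sum_{i=1}^nw_it_i\Big(h_i\prod_{j\ne i}h'_j\Big).$$
Each product in parentheses is the count of a single query. So $n$ features suffice.

Now let $\mathcal L=\mathbf{CQ}$. The number $\#q(e)\#q(f)$ is the count of $q$ at the entity $(e,f)$ of the direct product $D\times D$. By (F4), the equation $h(e)h(f)=h(e')h(f')$ holds on $\mathcal F$ iff an automorphism of $D\times D$ maps $(e,f)$ to $(e',f')$. We can test all $N^4$ quadruples in polynomial space.

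By Theorem 4.1(3), condition (5) then becomes an existential sentence over the reals, of polynomial size for each $n\le N$. Such sentences are decidable in polynomial space [6]. It suffices to try $n\le N$, by Proposition 3.2 and the first inequality.

Once the rank $n$ is known, enumerate all $n$-tuples of queries and test each by linear programming. The second inequality guarantees that this search ends. □

The dimension can be large when there is a grid.

**Example 6.1.** Let $A$ have the entities $1,\dots,n$, the relation $R=\{(i,j):j\le i\}$, and unary relations $U_i=\{i\}$ and $W_i=\{1,\dots,n\}$ for $i\le n$. Obtain $A'$ by exchanging each $U_i$ with $W_i$.

In $D=A\times A'$, the atom $R(x,z)$ is a link, and every labeling is separable. Every count is an $n\times n$ matrix of rank at most one. A statistic of dimension $\ell$ therefore yields a matrix of rank at most $\ell+1$ with sign pattern $\lambda$. Some $n\times n$ sign patterns require rank $\Omega(n)$ [1]. Such labelings have dimension $\Omega(\sqrt N)$. □

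## 7. The exact dimension

The additive error in Theorem 6.1 cannot be removed by any algorithm.

**Theorem 7.1.** *Let $\mathbf{GHW}^\circ(1)\subseteq\mathcal L\subseteq\mathbf{CQ}$. Over a suitable fixed schema, it is undecidable whether $\dim_{\mathcal L}(D,\lambda)$ is $1$ or $2$. This holds for databases with three entities and a one-atom link with linearly independent rows.*

Here the database is given and the query varies. In bag containment, recently shown to be undecidable [18,19], the queries are given and the database varies. We start instead from the classical undecidability of comparing weighted automata (cf. [17]), in the following form.

> There is a finite alphabet $\Sigma$ for which it is undecidable, given two nondeterministic finite automata, whether some nonempty word has more accepting runs in the first than in the second.

Call such a word a *witness*. To derive this form, recall that Post's correspondence problem is undecidable for seven pairs [15]. Read the two images of a word $w$ as base-3 numerals $a(w),b(w)$ with digits $1,2$. The functions $a$ and $b$ count accepting runs of automata, and such functions are closed under sums and pointwise products. Finally, $2ab+1>a^2+b^2$ iff $a=b$.

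The next lemma transfers this problem from words to structures. Consider structures with a binary relation $S$, a unary relation $I$, and unary relations $U_a$ for $a\in\Sigma\cup\{\dashv\}$, where $\dashv$ is an end marker. We write $\hom(G,\mathbf A)$ for the number of homomorphisms from $G$ to $\mathbf A$.

**Lemma 7.2.** *From two automata one can compute structures $\mathbf A,\mathbf B$ with the following properties.*

1. *If there is a witness, then $\hom(G,\mathbf A)>\hom(G,\mathbf B)$ for some labeled directed path $G$ whose only $I$-vertex is its first vertex.*
2. *Otherwise, $\hom(G,\mathbf A)\le\hom(G,\mathbf B)$ for every connected $G$ with an $I$-vertex.*

**Proof.** *Encoding runs.* Build $\mathbf A_0$ from the first automaton. It has an ordinary element for each transition, an additional element in $I$ for each transition that leaves an initial state, and an end element. Each element lies in exactly one $U_a$, given by the letter of its transition, or by $\dashv$ for the end element. An element whose transition enters a state has $S$-edges to the ordinary elements of all transitions leaving that state. If the state is accepting, it also has an edge to the end element.

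Let $n$ be the number of elements of $\mathbf A_0$. Build $\mathbf B_0$ in the same way from the second automaton, and add a separate component. This component has $n$ elements for each letter of $\Sigma$, all of them in $I$, and all possible $S$-edges.

A *trace* of a nonempty word is an $S$-walk that starts in $I$ and spells that word. For $w\in\Sigma^+$, the traces of $w\dashv$ correspond to the accepting runs on $w$. The word $w$ itself has at most $n^{|w|}$ traces in $\mathbf A_0$, and at least that many in $\mathbf B_0$. No other word has a trace. So, if there is no witness, no word has more traces in $\mathbf A_0$ than in $\mathbf B_0$.

*Penalizing branching.* We use four further structures, in all of which every unary relation is full. The structure $\mathbf K$ has $n$ elements and all $S$-edges. The structures $\mathbf C,\mathbf C_1,\mathbf C_2$ have domain $\{0,1\}^2$. They have an edge from $(i,o)$ to $(i',o')$ when $o=i'$, when $o=0$, and when $i'=0$, respectively. Put
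$$\mathbf A=\mathbf A_0\sqcup(\mathbf K\times\mathbf C\times\mathbf C),\qquad\mathbf B=\mathbf B_0\sqcup(\mathbf K\times\mathbf C_1\times\mathbf C_2).$$

Let $G$ be connected, with $v$ vertices. Split each vertex into an in-copy and an out-copy. For each edge $S(u,u')$, join the out-copy of $u$ to the in-copy of $u'$. Suppose that $j$ copies are not isolated and that they form $c$ components. Then
$$\hom(G,\mathbf C\times\mathbf C)=2^{4v-2j+2c},\qquad\hom(G,\mathbf C_1\times\mathbf C_2)=2^{4v-j}.$$
We have $2c\le j$, with equality iff all in-degrees and out-degrees in $G$ are at most one.

If $2c<j$, the second summand of $\mathbf B$ receives at least $n^v$ more homomorphisms than the second summand of $\mathbf A$. Since $\hom(G,\mathbf A_0)\le n^v$, we get $\hom(G,\mathbf A)\le\hom(G,\mathbf B)$.

If $2c=j$, the second summands contribute equally, and $G$ is a directed path or cycle. For a witness $w$, the path spelling $w\dashv$ proves item 1.

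For item 2, note that $\hom(G,\mathbf A_0)=0$ if some $I$-vertex has a predecessor. Otherwise $G$ is a path whose only $I$-vertex is the first. Its counts into $\mathbf A_0$ and $\mathbf B_0$ are then sums of trace counts over the same set of words, and the inequality holds term by term. □

**Proof of Theorem 7.1.** Take disjoint copies $\mathbf D_1,\mathbf D_2,\mathbf D_3$ of $\mathbf A$, $\mathbf B$ and $\mathbf A\sqcup\mathbf B$. Add entities $e_1,e_2,e_3$ with labels $1,-1,1$. Replace each fact $I(u)$ of $\mathbf D_j$ by $J(e_j,u)$. Add fresh elements $c_1,c_2,c_3$ and the facts $R(e_j,c_i)$ for $i\le j$.

The atom $R(x,z)$ is a link with independent rows. Queries of width one give the counts $j$ and $j^2$ at $e_j$, and the test $j^2-4j\ge-3$ reproduces the labels. So the dimension is at most two.

Suppose there is a witness. Take the path of Lemma 7.2(1), replace its atom $I(u)$ by $J(x,u)$, and add $\eta(x)$. The resulting counts are $(a,b,a+b)$ with $a>b$. One feature with threshold $a$ suffices.

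Suppose there is no witness. We show that $\#q(e_1)\le\#q(e_2)\le\#q(e_3)$ for every CQ $q$, so that one feature cannot suffice. We may assume that $q$ has a homomorphism to $D$. Each variable then has a sort determined by its atoms: entity, element $c_i$, or element of some $\mathbf D_j$.

Consider the component of the root in the graph formed by the $J$- and $S$-atoms. A homomorphism with $x\mapsto e_j$ maps this component into $\{e_j\}\cup\mathbf D_j$. We may therefore identify all its entity variables with $x$, without changing any count.

The remaining variables of the component split into $S$-connected structures $G_1,\dots,G_s$. Reading $J(x,u)$ as $I(u)$, each has an $I$-vertex. Let $q'$ consist of the atoms that contain no variable of any $G_i$. Then
$$\#q(e_j)=\#q'(e_j)\prod_{i=1}^s\hom(G_i,\mathbf D_j).$$
In $q'$, the root occurs only in $\eta(x)$ and in atoms $R(x,z)$. So $\#q'(e_j)$ is nondecreasing in $j$, as in Example 3.1. The other factors are nondecreasing by Lemma 7.2(2) and the choice of $\mathbf D_3$. □

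Without a link, no additive guarantee is possible.

**Corollary 7.3.** *For $\mathcal L$ as above and every fixed $\ell\ge1$, no algorithm distinguishes training databases with $\dim_{\mathcal L}\le\ell$ from those with $\dim_{\mathcal L}\ge2\ell$.*

**Proof.** Take $\ell$ disjoint copies of the database just constructed, over schemas that share only $\eta$. If there is a witness, add up the $\ell$ path features and use their common threshold.

Otherwise, consider any query. If its root occurs only in $\eta(x)$, its count is constant. If not, its count is supported on a single copy and is nondecreasing there. Each copy therefore needs at least two features of its own. □

## 8. Final remarks

The table summarizes the results for counting CQs.

| Databases | Largest dimension of a separable labeling | Computing the dimension |
|---|---|---|
| Linked, without a grid | $2$ | Undecidable; always $1$ or $2$ |
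| Linked | At least $\Omega(\sqrt N)$ for square $N$ | Undecidable; within $+1$ in polynomial space |
| Arbitrary | $N-1$ | Not approximable within any factor below $2$ |

On a linked database without a grid, two features with weights $1$ and $-1$ fit everything that any number of features can fit. So, for counting features on such data, a bound on the dimension does nothing to limit overfitting unless that bound is one. The same is true within each of the bounded-width classes covered by Definition 3.3.

*Future work.* Our density argument gives no explicit bound on the size of the features. For $\mathbf{CQ}$ on linked databases, Theorem 6.1 implies a computable bound when one spare feature is allowed, while Theorem 7.1 excludes a computable bound at the optimal dimension. We do not know whether the two queries of Theorem 5.1 can always be chosen of exponential size. We also leave open the exact complexity of computing the rank, and whether width one suffices for every one-atom link.
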